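# The cost of strict orthogonality in canonical correlation analysis of several data sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In canonical correlation analysis (CCA) of two data sets, variates of different components are uncorrelated within and across the sets. The least squares (MAXVAR) generalization to $M$ data sets only decorrelates their averages. We study what it costs to restore the strict property, whatever the algorithm. Let $\rho^{(1)}\ge\rho^{(2)}\ge\cdots$ be the generalized canonical correlations, and let $q=1+\lceil (M-1)^2/2\rceil(p-1)$. Complex data admit $p$ strictly uncorrelated components with correlations at least $\rho^{(q)}$, provided that $\rho^{(q)}>(M-2)/(M-1)$ and some data set has at least $(M+1)p$ variables. For even $M$ it also suffices that the $q$-th MAXVAR eigenvalue exceeds $1/2$ and every data set has at least $q$ variables. An example shows that the index $q$ cannot be lowered for any $M,p\ge2$.

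For even $M$, real or complex data sets of dimension $m$ always admit $\lfloor 2m/M\rfloor-1$ strictly uncorrelated components involving all the sets, and almost no correlation matrix admits more than $\lceil 2m/M\rceil$. Finally, retaining a fixed fraction of a correlation level $\rho$ takes, in the worst case, on the order of $M\min(M,1/\rho)$ ordinary solutions per strict component.

*Keywords:* Canonical correlation analysis (CCA); MAXVAR; Orthogonality constraints; Deflation; Euler class

## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) splits the linear dependence between two data sets into pairs of variates, with no correlation between different pairs. Each pair can then be interpreted or processed separately. The same structure is assumed for several data sets in joint blind source separation (Li, Adalı, Wang, & Calhoun, 2009). However, the classical generalizations of CCA do not enforce it (Kettenring, 1971; see Karakasis & Saad, 2026, for a recent review).

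Vía, Santamaría, and Pérez (2007) wrote the maximum variance (MAXVAR) generalization as a set of coupled least squares regressions (CCA–LS), and derived a neural network that extracts its solutions by deflation. Their constraint is a *relaxed* one: only the variates averaged over the data sets must be orthogonal. They proved that for $M=2$ data sets the solutions also satisfy the *strict* constraint of classical CCA, so that strictness costs nothing.

It is known that for $M\ge3$ a joint fit need not diagonalize every cross-correlation matrix (see, e.g., Miao, Qu, & Zhang, 2026). We know of no previous result that quantifies how much of the two-set property survives. The closest guarantees come from choosing one vector at a time, as in quantum error correction (Knill, Laflamme, & Viola, 2000) and in the subspace choosability of graphs (Haynes, Park, Schaeffer, Webster, & Mitchell, 2010; Chawin & Haviv, 2021).

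In this paper we determine how far the equivalence of Vía et al. (2007) extends. Under the conditions of Theorem 2, each additional strict component uses up exactly $\lceil (M-1)^2/2\rceil$ CCA–LS solutions in the worst case. For $M=2,3,4,5$ these numbers are $1,2,5,8$, whereas the interlacing bound for deflation gives $2,6,12,20$. The lower bounds concern the existence of canonical vectors, so they apply to every learning rule.

Section 2 states the problem and Section 3 presents a topological tool. Sections 4, 5 and 6 deal, respectively, with strict components that lose no correlation, with their maximum number, and with the retention of a fraction of the correlation. Section 7 compares the results with sequential techniques, and Section 8 concludes. We use the following notation:

| Symbol | Meaning |
|---|---|
| $\mathbb F$ | $\mathbb R$ or $\mathbb C$ |
| $(\cdot)^{\mathrm H}$, $\otimes$ | Conjugate transpose, Kronecker product |
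| $\mathbf I$, $\mathbf 1$ | Identity matrix, all-one vector |
| $\succ\mathbf 0$, $\succeq\mathbf 0$ | Positive definite, positive semidefinite |
| $\Delta(x_1,\dots,x_p)$ | $\prod_{i<j}(x_i-x_j)$ |

## 2. Review of CCA–LS and statement of the problem

In this section we recall the relaxed problem and define its strict counterpart.

### 2.1. Relaxed solutions

Let $\mathbf X_k\in\mathbb F^{N\times m_k}$, $k=1,\dots,M$, have full column rank, with $M\ge2$. Denote the column spaces by $\mathcal S_k$ and their orthogonal projectors by $\mathbf P_k$. Let $\mathbf R$ have blocks $\mathbf R_{kl}=\mathbf X_k^{\mathrm H}\mathbf X_l$, and let $\mathbf D$ be its block-diagonal part. Every $\mathbf R\succ\mathbf 0$ arises from some data, so our examples only specify $\mathbf R$.

A *component* is a nonzero tuple $Z=(\mathbf z_1,\dots,\mathbf z_M)$ of variates $\mathbf z_k=\mathbf X_k\mathbf h_k$. With $\mathbf h$ stacking the vectors $\mathbf h_k$, its MAXVAR value and its correlation are

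$$\beta(Z)=\frac{\|\sum_k\mathbf z_k\|^2}{M\sum_k\|\mathbf z_k\|^2}=\frac{\mathbf h^{\mathrm H}\mathbf R\mathbf h}{M\,\mathbf h^{\mathrm H}\mathbf D\mathbf h},\qquad \rho(Z)=\frac{M\beta(Z)-1}{M-1}.\tag{1}$$

The CCA–LS solutions are the eigenvectors of $\frac1M\mathbf R\mathbf h=\beta\mathbf D\mathbf h$. Their eigenvalues are $\beta^{(1)}\ge\beta^{(2)}\ge\cdots$ and their correlations are $\rho^{(1)}\ge\rho^{(2)}\ge\cdots$. Writing $\rho^{(q)}$ presupposes $q\le\sum_km_k$.

Every component in the span of the first $q$ solutions has $\beta(Z)\ge\beta^{(q)}$. The nonzero $\beta^{(i)}$ are also the nonzero eigenvalues of $\bar{\mathbf P}=\frac1M\sum_k\mathbf P_k$.

### 2.2. Strict families

Components $Z^{(1)},\dots,Z^{(p)}$ form a *strict family* if

$$\mathbf z_k^{(i)\mathrm H}\mathbf z_l^{(j)}=0\qquad\text{for all }i\ne j\text{ and all }k,l.\tag{2}$$

This is restriction (3) of Vía et al. (2007), written for $M$ data sets. The family is *full* if none of its variates is zero, in which case they can all be scaled to unit energy. We assume $p\ge2$ throughout and define

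$$\rho_{\mathrm S}^{(p)}=\max_{\text{strict families}}\ \min_{i\le p}\rho(Z^{(i)}).$$

The maximum is attained by compactness, and we set it to $-\infty$ if there is no such family.

A strict family is orthogonal with respect to both $\mathbf R$ and $\mathbf D$, so $\rho_{\mathrm S}^{(p)}\le\rho^{(p)}$. Equality holds for $M=2$ and $p\le\min(m_1,m_2)$. For general $M$ we ask for the smallest $q$ that guarantees $\rho_{\mathrm S}^{(p)}\ge\rho^{(q)}$.

## 3. Simultaneous solution of orthogonality equations

In this section we give a criterion for solving many orthogonality equations at once. It is a standard use of characteristic classes, close to the criterion of An and Đoković (2010) for zero patterns under unitary similarity. The polynomial involved is the graph polynomial of Alon and Tarsi (1992).

We need three facts (Milnor & Stasheff, 1974; Bott & Tu, 1982). Cohomology has integer coefficients for $\mathbb F=\mathbb C$. For $\mathbb F=\mathbb R$ it is taken modulo 2, and "Euler class" means the top Stiefel–Whitney class.

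**T.1.** The cohomology of $(\mathbb{FP}^{m-1})^n$, whose points are tuples of lines $(\ell_1,\dots,\ell_n)$, is the polynomial ring in $x_1,\dots,x_n$ modulo $x_1^m,\dots,x_n^m$. The sesquilinear forms on $\ell_u\times\ell_v$ make up a line bundle with Euler class $\pm(x_u-x_v)$.

**T.2.** The Euler class of a direct sum is the product of the Euler classes. If it is nonzero, every continuous section vanishes somewhere.

**T.3.** Let a section of a complex vector bundle over a closed oriented manifold $\mathcal X$ vanish transversally on $\mathcal Y$, and let $\chi$ be the Euler class. Then $\int_{\mathcal X}\chi\,\omega=\int_{\mathcal Y}\omega$ for every class $\omega$, with the induced orientation on $\mathcal Y$.

**Lemma 1.** *Let $\mathcal W_1,\dots,\mathcal W_n$ be $m$-dimensional spaces over $\mathbb F$. Consider a finite list of sesquilinear forms, each defined on some $\mathcal W_u\times\mathcal W_v$ with $u\ne v$, and let $\Pi$ be the product of the corresponding factors $x_u-x_v$. Suppose that $\Pi$ has a monomial with all exponents below $m$ whose coefficient is nonzero (if $\mathbb F=\mathbb C$) or odd (if $\mathbb F=\mathbb R$). Then there are nonzero vectors $\mathbf w_u\in\mathcal W_u$ at which all the forms vanish.*

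**Proof.** The forms define a section of a sum of line bundles over $(\mathbb{FP}^{m-1})^n$. Its Euler class is $\pm\Pi$, which is nonzero by T.1. Apply T.2. □

On the unit torus we have $(x_i-x_j)^2=-x_ix_j|x_i-x_j|^2$. Hence, for every integer $\nu\ge1$, the coefficient of $(x_1\cdots x_p)^{\nu(p-1)}$ in $\Delta^{2\nu}$ is, up to sign, the mean of $|\Delta|^{2\nu}$. This is the constant term studied by Dyson (1962), and we only need that it is nonzero:

$$\int_{(\mathbb{CP}^{\nu(p-1)})^p}\Delta^{2\nu}\ne0.\tag{3}$$

Lemma 1, with zero forms added if necessary, then gives the following.

**Corollary 1.** *Given at most $2\nu$ sesquilinear forms on a complex space of dimension $1+\nu(p-1)$, there are nonzero vectors $\mathbf c_1,\dots,\mathbf c_p$ such that every form vanishes at $(\mathbf c_i,\mathbf c_j)$ for all $i<j$.*

## 4. Strict components without loss of correlation

In this section the data are complex and

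$$\kappa=\left\lceil (M-1)^2/2\right\rceil .$$

We first show that $\kappa(p-1)$ relaxed solutions may not be enough, and then give conditions under which one more suffices.

### 4.1. An extremal example

The example uses polynomial multiplication, a classical way of making a few bilinear equations imply many. A related use of Vandermonde nodes appears in Chawin and Haviv (2021).

**Theorem 1.** *Let $0<\rho<1$, and let $m_k\ge\kappa(p-1)$ for all $k$. There are complex data of these dimensions with*

$$\rho^{(1)}=\dots=\rho^{(\kappa(p-1))}=\rho\qquad\text{and}\qquad\rho_{\mathrm S}^{(p)}<\rho .$$

**Proof.** Put $M\beta=1+(M-1)\rho$. To an $M\times M$ Hermitian matrix $\mathbf L$ associate the matrix $\boldsymbol\Gamma$ with entries

$$\Gamma_{kl}=-L_{kl}\quad(k\ne l),\qquad \Gamma_{kk}=L_{kk}/(M\beta-1).$$

This map is linear and invertible, with $\mathbf L=M\beta\operatorname{diag}(\boldsymbol\Gamma)-\boldsymbol\Gamma$. It sends $\mathbf L_*=\rho(M\mathbf I-\mathbf 1\mathbf 1^{\mathrm H})$ to $(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^{\mathrm H}\succ\mathbf 0$.

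The Hermitian matrices with $\mathbf L\mathbf 1=\mathbf 0$ form a real space of dimension $(M-1)^2\ge2\kappa-1$. Choose linearly independent elements $\mathbf L_1,\dots,\mathbf L_{2\kappa-1}$ of this space close to $\mathbf L_*$. Then each $\mathbf L_\alpha\succeq\mathbf 0$ has kernel spanned by $\mathbf 1$, and each $\boldsymbol\Gamma_\alpha\succ\mathbf 0$. The $\boldsymbol\Gamma_\alpha$ are Hermitian and independent over $\mathbb R$, so they are independent over $\mathbb C$.

Suppose first that $m_k=\kappa(p-1)$ for all $k$. Identify $\mathbf c\in\mathbb C^{\kappa(p-1)}$ with a polynomial $\mathbf c(t)$ of degree below $\kappa$ with values in $\mathbb C^{p-1}$. Define $\mathbf H_\alpha\succeq\mathbf 0$ by $\mathbf c^{\mathrm H}\mathbf H_\alpha\mathbf c'=\mathbf c(\alpha)^{\mathrm H}\mathbf c'(\alpha)$, and take

$$\mathbf R=\sum_{\alpha=1}^{2\kappa-1}\boldsymbol\Gamma_\alpha\otimes\mathbf H_\alpha .$$

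Since $\sum_\alpha\mathbf H_\alpha\succ\mathbf 0$, we have $\mathbf R\succ\mathbf 0$. Moreover,

$$M\beta\mathbf D-\mathbf R=\sum_\alpha\mathbf L_\alpha\otimes\mathbf H_\alpha\succeq\mathbf 0 .$$

The kernel of this matrix is given by $\mathbf h_1(\alpha)=\dots=\mathbf h_M(\alpha)$ for all $\alpha$, that is, by $\mathbf h_1=\dots=\mathbf h_M$. Thus $\rho$ is the largest correlation, and it has multiplicity $\kappa(p-1)$.

A strict family with all correlations at least $\rho$ must therefore have $\mathbf h_k^{(i)}=\mathbf c_i\ne\mathbf 0$ for all $k$. Restriction (2) becomes

$$\sum_\alpha \mathbf c_i(\alpha)^{\mathrm H}\mathbf c_j(\alpha)\,\boldsymbol\Gamma_\alpha=\mathbf 0,\qquad i\ne j .$$

For real $t$, the function $\mathbf c_i(t)^{\mathrm H}\mathbf c_j(t)$ is a polynomial of degree at most $2\kappa-2$. By independence of the $\boldsymbol\Gamma_\alpha$ it has $2\kappa-1$ roots, so it is identically zero. At a real $t$ where no $\mathbf c_i(t)$ vanishes, we obtain $p$ nonzero orthogonal vectors in $\mathbb C^{p-1}$, which is impossible.

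For larger dimensions, append variables that are uncorrelated with all the others. This does not change the leading eigenspace. □

### 4.2. The matching guarantee

**Theorem 2.** *Let the data be complex and let $q=1+\kappa(p-1)$. Then*

$$\rho_{\mathrm S}^{(p)}\ge\rho^{(q)}\tag{4}$$

*under either of the following conditions:*

*(a) $\beta^{(q)}>1-1/M$, and $m_k\ge(M+1)p$ for some $k$;*

*(b) $M$ is even, $\beta^{(q)}>1/2$, and $m_k\ge q$ for all $k$.*

*Without these conditions, (4) holds with $q=1+\lceil M^2/2\rceil(p-1)$.*

**Proof.** For the last statement, apply Corollary 1 to the $M^2$ forms $\mathbf z_k^{\mathrm H}\mathbf z_l'$ on the span of the first $q$ solutions.

*Case (a).* We solve the equations that involve only $M-1$ data sets, obtain most of the others for free, and correct the remaining ones.

Assume $m_1\ge(M+1)p$. Put $b=\beta^{(q)}$ and $\tau=Mb-1>0$, and consider the Hermitian form

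$$Q(Z,Z')=\Big(\sum_k\mathbf z_k\Big)^{\mathrm H}\Big(\sum_l\mathbf z'_l\Big)-Mb\sum_k\mathbf z_k^{\mathrm H}\mathbf z'_k .$$

It is nonnegative on the span $\mathcal E_0$ of the first $q$ solutions. Since $Mb>M-1$, the Cauchy–Schwarz inequality shows that it is negative definite on $\mathcal N=\{Z:\mathbf z_1=\mathbf 0\}$.

Project $\mathcal E_0$ along $\mathcal N$ onto the $Q$-orthogonal complement of $\mathcal N$. This projection is injective on $\mathcal E_0$ and does not decrease $Q(Z,Z)$. Its image $\mathcal E$ is therefore a $q$-dimensional space on which $Q$ is nonnegative. Orthogonality to $\mathcal N$ means that

$$\Big(\sum_k\mathbf z_k\Big)^{\mathrm H}\mathbf y=Mb\,\mathbf z_l^{\mathrm H}\mathbf y\qquad\text{for }Z\in\mathcal E,\ \mathbf y\in\mathcal S_l,\ l\ge2.\tag{5}$$

Since $(M-1)^2\le2\kappa$, Corollary 1 gives nonzero $Z^{(1)},\dots,Z^{(p)}\in\mathcal E$ that satisfy (2) for $k,l\ge2$. Taking $Z=Z^{(i)}$ and $\mathbf y=\mathbf z_l^{(j)}$ in (5) yields $\mathbf z_1^{(i)\mathrm H}\mathbf z_l^{(j)}=0$ for $i\ne j$ and $l\ge2$. Only the equations with $k=l=1$ remain, and so

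$$Q_{ij}:=Q(Z^{(i)},Z^{(j)})=-\tau\,\mathbf z_1^{(i)\mathrm H}\mathbf z_1^{(j)},\qquad i\ne j .$$

The matrix $[Q_{ij}]$ is positive semidefinite. The vectors of $\mathcal S_1$ orthogonal to all $Mp$ variates form a space of dimension at least $p$. We can therefore choose $\mathbf d_1,\dots,\mathbf d_p$ in that space with $\mathbf d_i^{\mathrm H}\mathbf d_j=Q_{ij}/\tau$ for all $i,j$.

Replace $\mathbf z_1^{(i)}$ by $\mathbf z_1^{(i)}+\mathbf d_i$. The components remain nonzero and now satisfy all of (2). The value of $Q$ on the $i$-th one becomes $Q_{ii}-\tau\|\mathbf d_i\|^2=0$, so its MAXVAR value is $b$.

*Case (b).* Here we find $p$-dimensional subspaces of the data sets on which all the correlation matrices are diagonal, and then count eigenvalues.

Fix $b$ with $1/2<b<\beta^{(q)}$. Parametrize the span of the first $q$ solutions as $T\mathbf c=(T_1\mathbf c,\dots,T_M\mathbf c)$, where $T_k:\mathbb C^q\to\mathcal S_k$. Since $m_k\ge q$, a small perturbation makes every $T_k$ injective while keeping $\beta(T\mathbf c)\ge b$ for all $\mathbf c\ne\mathbf 0$.

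Let $\mathcal X$ be the set of $M\times p$ arrays $(\ell_{ki})$ of lines in $\mathbb C^q$ whose rows are all orthogonal decompositions of the same $p$-dimensional subspace $\mathcal V$. It is a bundle over the Grassmannian whose fibre is a product of complex flag manifolds, and it is a closed orientable manifold. Let $x_{ki}$ be the classes pulled back from T.1.

Let $U_k:\mathcal V\to T_k\mathcal V$ be the isometric factor in the polar decomposition of $T_k|_{\mathcal V}$. It depends continuously on $\mathcal V$. The forms

$$(\mathbf u,\mathbf v)\mapsto(U_k\mathbf u)^{\mathrm H}U_l\mathbf v\quad\text{on }\ell_{ki}\times\ell_{lj},\qquad k<l,\ i\ne j,\tag{6}$$

define a section of a bundle over $\mathcal X$ whose Euler class is, up to sign,

$$\chi=\prod_{k<l}\prod_{i\ne j}(x_{ki}-x_{lj}).$$

To evaluate it, write $\chi=\chi'\chi''$ with $\chi'=\prod_{l\ge2}\prod_{i<j}(x_{1i}-x_{lj})$. The factor $\chi'$ corresponds to the section given by $\mathbf u^{\mathrm H}\mathbf v$ on $\ell_{1i}\times\ell_{lj}$, for $l\ge2$ and $i<j$. At a zero of this section, the unitary matrix relating row $l$ to row 1 is triangular, hence diagonal. The zero set thus consists of the arrays with equal rows. It is a copy of the connected manifold $\mathcal Y$ of $p$-tuples of orthogonal lines.

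This section vanishes transversally. Indeed, rotating row $l$ by $\exp(\mathbf A)$, with $\mathbf A$ skew-Hermitian, changes it to first order by the arbitrary entries $A_{ij}$, $i<j$.

For each pair $\{i,j\}$, the product $\chi''$ has $M(M-1)-(M-1)=(M-1)^2$ factors. It therefore restricts to $\pm\Delta^{(M-1)^2}$ on $\mathcal Y$. In turn, $\mathcal Y\subset(\mathbb{CP}^{q-1})^p$ is the zero set of the pairwise inner products, with Euler class $\pm\Delta$. These also vanish transversally, because tilting $\ell_j$ towards $\ell_i$ changes only the $(i,j)$ product to first order.

Since $M$ is even, $(M-1)^2+1=2\kappa$. Two applications of T.3, followed by (3), give

$$\int_{\mathcal X}\chi=\pm\int_{\mathcal Y}\Delta^{(M-1)^2}=\pm\int_{(\mathbb{CP}^{q-1})^p}\Delta^{2\kappa}\ne0 .$$

Hence the forms (6) have a common zero. At this zero choose unit vectors $\mathbf y_k^{(i)}\in U_k\ell_{ki}$. They satisfy (2), and for each $k$ they form an orthonormal basis of $T_k\mathcal V$.

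Put $\mathbf Y^{(i)}=[\mathbf y_1^{(i)}\cdots\mathbf y_M^{(i)}]$. On the components $\mathbf z_k=\sum_ia_k^{(i)}\mathbf y_k^{(i)}$, the value $\beta(Z)$ is the Rayleigh quotient of the block-diagonal matrix with blocks $\mathbf Y^{(i)\mathrm H}\mathbf Y^{(i)}/M$. These components include the $p$-dimensional space $T\mathcal V$, so this matrix has at least $p$ eigenvalues that are at least $b$.

Each of the $p$ blocks is positive semidefinite with unit trace, so it has at most one eigenvalue above $1/2$. Therefore every block has an eigenvalue at least $b$. The corresponding eigenvectors $\mathbf a^{(i)}$ give a strict family $\mathbf z_k^{(i)}=a_k^{(i)}\mathbf y_k^{(i)}$ with MAXVAR values at least $b$. Letting $b\to\beta^{(q)}$ completes the proof. □

Theorem 1 allows $\rho$ arbitrarily close to one and arbitrarily large dimensions, so the index in (a) and (b) is the best possible. For example, three complex data sets satisfy

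$$\rho^{(2p-1)}\le\rho_{\mathrm S}^{(p)}\le\rho^{(p)}$$

whenever $\rho^{(2p-1)}>1/2$ and one of them has at least $4p$ variables. The index $2p-1$ cannot be replaced by $2p-2$.

## 5. Maximum number of strict components

In this section all the data sets have dimension $m$, and they may be real or complex. We ask how large a full strict family can be, regardless of its correlations.

### 5.1. Upper bound for generic data

**Theorem 3.** *For Lebesgue-almost every $\mathbf R\succ\mathbf 0$, every strict family of $p$ components contains one with at most $2(m-1)/(p-1)$ nonzero variates. In particular, a full family requires $p\le1+2(m-1)/M$.*

**Proof.** Fix an integer $s$ with $2(m-1)/(p-1)<s\le M$, and suppose that every component has at least $s$ nonzero variates. Setting variates to zero preserves (2), so we may assume that each has exactly $s$. Fix one of the finitely many patterns of nonzero variates.

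The nonzero vectors $\mathbf h_k^{(i)}$ of a given data set are $\mathbf R_{kk}$-orthogonal, hence independent. Thus all $sp$ vectors, placed in their blocks of $\mathbb F^{Mm}$, are independent. Their lines range over an open subset of $(\mathbb{FP}^{m-1})^{sp}$.

For fixed lines, (2) sets to zero $s^2p(p-1)/2$ distinct above-diagonal entries of $\mathbf R$, written in a basis that contains these vectors. These are independent linear conditions. Let $n_0$ be the real dimension of the space of Hermitian matrices, and let $\delta=\dim_{\mathbb R}\mathbb F$. The pairs (lines, $\mathbf R$) that satisfy (2) form a manifold of dimension

$$n_0+\delta sp\left(m-1-\frac{s(p-1)}2\right)<n_0 .$$

Its projection onto the matrices $\mathbf R$ has measure zero. □

A component with $s$ nonzero variates has $\beta(Z)\le s/M$. Take $m=p$ and a generic $\mathbf R\succ\mathbf 0$ close to $\mathbf 1\mathbf 1^{\mathrm H}\otimes\mathbf I$. Then $\rho^{(p)}$ is arbitrarily close to one, but Theorem 3 gives $\rho_{\mathrm S}^{(p)}\le1/(M-1)$. For $M\ge3$, strictness can therefore be costly even when the data sets are almost identical.

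### 5.2. Existence for arbitrary data

**Theorem 4.** *Let $r=\lceil M/2\rceil$. A full strict family of $p$ components exists for all complex data with $m\ge rp$, and for all real data with $m\ge rp+\lfloor r/2\rfloor$.*

**Proof.** If $M$ is odd, add a copy of one data set and discard it at the end. Group the $2r$ data sets into $r$ couples. We first seek $p$ nonzero vectors in each $\mathcal S_k$, such that any two of the $2rp$ vectors are orthogonal unless they come from the two different members of one couple.

Denote the variables of couple $a$ by $x_{a1},\dots,x_{ap}$ and $y_{a1},\dots,y_{ap}$. Up to sign, the polynomial of Lemma 1 is

$$\Pi=\frac{\Delta(\text{all }2rp\text{ variables})}{\prod_{a=1}^r\prod_{i,j=1}^p(x_{ai}-y_{aj})}.\tag{7}$$

Appendix A shows that it has the required monomial. We obtain $p$-dimensional subspaces of the $\mathcal S_k$ that are orthogonal whenever they belong to different couples.

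Now apply two-set CCA within each couple. It gives orthonormal bases of the two subspaces with a diagonal cross-correlation matrix. The $i$-th vectors of all these bases form the $i$-th component. □

For even $M$ and complex data, the number of full strict components that can be guaranteed is thus between $\lfloor2m/M\rfloor$ and $\lceil2m/M\rceil$. It is exactly $2m/M$ when this is an integer. For real data the lower bound decreases by at most one.

## 6. Retention of a fraction of the correlation

In this section we allow the strict components to lose a fixed fraction of a correlation level $0<\rho<1$. The cost is then governed by

$$\mu=\min(M,1/\rho).$$

Consider the following *strict deflation* procedure. Start from $\mathcal S_k^{(1)}=\mathcal S_k$. At stage $i$, let $\mathbf P_k^{(i)}$ project onto $\mathcal S_k^{(i)}$, take a main eigenvector $\mathbf z$ of $\bar{\mathbf P}^{(i)}=\frac1M\sum_k\mathbf P_k^{(i)}$, and set $\mathbf z_k^{(i)}=\mathbf P_k^{(i)}\mathbf z$. Then let $\mathcal S_k^{(i+1)}$ consist of the vectors of $\mathcal S_k^{(i)}$ that are orthogonal to all $M$ new variates.

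**Theorem 5.** *For every $0<\varepsilon<1$ there is $c>0$, depending only on $\varepsilon$, such that the following holds over both fields, for all $M$, $p$ and $\rho$.*

*(a) If $\rho^{(q)}\ge\rho$ and $q\ge M\mu(p-1)/\varepsilon$, then strict deflation gives $\rho_{\mathrm S}^{(p)}\ge(1-\varepsilon)\rho$.*

*(b) If $1\le q\le cM\mu(p-1)$, there are data with $\rho^{(q)}\ge\rho$ and $\rho_{\mathrm S}^{(p)}<\varepsilon\rho$.*

**Proof.** (a) Let $\lambda_i$ be the largest eigenvalue of $\bar{\mathbf P}^{(i)}$. If $\lambda_i>0$, then $\beta(Z^{(i)})=\lambda_i$ and

$$\sum_{l\ne k}\mathbf P_k^{(i)}\mathbf z_l^{(i)}=(M\lambda_i-1)\mathbf z_k^{(i)} .$$

Because of this linear relation, each stage removes at most $M-1$ dimensions from each data set. Consequently $\bar{\mathbf P}-\bar{\mathbf P}^{(i)}\succeq\mathbf 0$ has trace at most $(M-1)(i-1)$ and rank at most $M(M-1)(i-1)$.

If $\mu=1/\rho$, average the quadratic form of $\bar{\mathbf P}^{(i)}$ over the first $q$ eigenvectors of $\bar{\mathbf P}$. This gives $\lambda_i\ge\beta^{(q)}-(M-1)(i-1)/q$. By (1), the corresponding correlation is at least $\rho-M(p-1)/q\ge(1-\varepsilon)\rho$.

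If $\mu=M$, the rank is smaller than $q$, and interlacing gives $\lambda_i\ge\beta^{(q)}$. In both cases $\lambda_i>0$ for $i\le p$, so the procedure completes $p$ stages.

(b) Appendix B provides an absolute constant $\mu_0$, a number $\eta>0$ depending only on $\varepsilon$, an integer $d\ge\mu/(2\mu_0)$, and a real symmetric $M\times M$ matrix $\mathbf A$ with the following properties:

1. $\mathbf A$ has zero diagonal and $\mathbf I+\mathbf A\succ\mathbf 0$.
2. At least $d$ eigenvalues of $\mathbf A$ exceed $(M-1)\rho$.
3. Every principal submatrix of order at most $\eta M$ has all its eigenvalues below $\varepsilon(M-1)\rho$.

Take $c=\eta/(4\mu_0)$, $m=\lceil q/d\rceil$ and $\mathbf R=(\mathbf I+\mathbf A)\otimes\mathbf I_m$. Then $\rho^{(q)}>\rho$, and every component with at most $\eta M$ nonzero variates has correlation below $\varepsilon\rho$.

These are finitely many strict inequalities on generalized eigenvalues, so they survive a small perturbation of $\mathbf R$. Choose a perturbation to which Theorem 3 applies. Every strict family then has a component whose number of nonzero variates is at most

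$$\frac{2(m-1)}{p-1}\le\frac{2q}{d(p-1)}\le4c\mu_0M=\eta M .$$

The correlation of that component is below $\varepsilon\rho$. □

## 7. Comparison with sequential techniques

In this section the bounds are compared with what is obtained by extracting one component at a time. Table 1 gives the cost of each additional strict component. It is measured in relaxed solutions in the first three rows, and in dimensions per data set in the last.

**Table 1.** Cost per additional strict component

| Requirement | Sequential bound | Sufficient | Necessary |
|---|---|---|---|
| No loss (complex, under Theorem 2(a) or (b)) | $M(M-1)$ | $\kappa$ | $\kappa$ |
| No loss (arbitrary complex data) | $M(M-1)$ | $\lceil M^2/2\rceil$ | $\kappa$ |
| Fixed fraction of $\rho$ | $O(M\mu)$ | $O(M\mu)$ | $\Omega(M\mu)$ |
| Full family | $M$ | $\lceil M/2\rceil$ | $M/2$ |

### 7.1. Greedy choice of vectors

A full strict family is an orthogonal vector colouring of the complete multipartite graph with $p$ parts of size $M$. The general greedy bound (Haynes et al., 2010; Chawin & Haviv, 2021) guarantees one when $m\ge M(p-1)+1$. Theorem 4 halves the leading term for even $M$, and Theorem 3 shows that the resulting constant is optimal.

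### 7.2. Strict deflation

The rank bound in Section 6 gives $\rho_{\mathrm S}^{(p)}\ge\rho^{(1+M(M-1)(p-1))}$ whenever the right-hand side is positive. By Theorem 5, deflation has the optimal order of magnitude for retaining a fixed fraction of the correlation. However, it can exhaust the data too early.

To see this, let $M\ge3$ and let $\mathbf e\in\mathbb R^{M-1}$ be a unit vector. For each $k$, choose vectors $\mathbf v_{kl}$, $l\ne k$, that span $\mathbf e^\perp$ and add up to zero. For $0<\rho<1$ and small $\theta>0$, put

$$\mathbf R_{kk}=\mathbf I,\qquad\mathbf R_{kl}=\rho\,\mathbf e\mathbf e^{\mathrm H}+\theta(\mathbf v_{kl}\mathbf e^{\mathrm H}+\mathbf e\mathbf v_{lk}^{\mathrm H}).$$

The main solution is $\mathbf h_k=\mathbf e$. The vectors $\mathbf R_{kl}\mathbf e$, $l=1,\dots,M$, span the whole space, so one stage of deflation removes everything.

On a direct sum of such blocks with distinct values of $\rho$, deflation stops after $m/(M-1)$ components. For even $M\ge4$, Theorem 4 gives about $2m/M$.

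## 8. Conclusions

We have measured how far the equivalence between relaxed and strict orthogonality extends beyond two data sets. For complex data under the conditions of Theorem 2, the $p$-th strict correlation is at least the relaxed correlation of index $1+\lceil(M-1)^2/2\rceil(p-1)$, and this index is optimal for every $M$. We have also found the order of the cost of retaining a fraction of the correlation and, for even $M$, the number of full strict components up to an additive constant.

Several questions are not settled here. The exact index is unknown for real data, and for complex data outside conditions (a) and (b). For odd $M$, the number of full components is only located between about $2m/(M+1)$ and $2m/M$. Theorem 4 gives no guarantee on the correlations. Finally, Theorems 2 and 4 are existence results, and we do not know whether an efficient learning rule can attain them.

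## Appendix A. A monomial of the polynomial (7)

In this appendix we complete the proof of Theorem 4. The complex case amounts to the known Alon–Tarsi number of the complete multipartite graph with parts of size two (see Huang, Wong, & Zhu, 2012). The real case needs an odd coefficient, and we treat both cases together.

Let $n=rp$, and let $\mathcal A$ be a set of $2n$ nonnegative integers. Let $G$ be the determinant with entries $w^e$, where $w$ runs over the $2n$ variables and $e$ over $\mathcal A$. Since $G$ is alternating,

$$F=\frac{G}{\prod_a\prod_{i,j}(x_{ai}-y_{aj})}$$

equals $\Pi$ times a polynomial with integer coefficients. It therefore suffices to find the required monomial in $F$.

Choose integers $\sigma_a\ge2n-1$, and put $u_a=\lceil(\sigma_a-1)/2\rceil$ and $v_a=\lfloor(\sigma_a-1)/2\rfloor$. Let $\gamma$ be the coefficient of $\prod_{a,i}x_{ai}^{u_a-i+1}y_{ai}^{v_a-i+1}$ in $F$. Write $[\,\cdot\,]$ for the coefficient of $\prod_{a,i}x_{ai}^{u_a}y_{ai}^{v_a}$.

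The polynomial $F$ is alternating in each group $x_a=(x_{a1},\dots,x_{ap})$ and in each group $y_a$. Therefore

$$\Big[F\prod_a\Delta(x_a)\Delta(y_a)\Big]=\pm(p!)^{2r}\gamma .$$

Cauchy's identity

$$\frac{\Delta(x)\Delta(y)}{\prod_{i,j}(x_i-y_j)}=\pm\det\Big(\frac1{x_i-y_j}\Big)$$

writes the polynomial in brackets, up to a common sign, as a sum of $(p!)^r$ terms. Each term is obtained from $\Phi=G/\prod_{a,i}(x_{ai}-y_{ai})$ by permuting variables within the groups $y_a$. Hence

$$\gamma=\pm[\Phi]/(p!)^r .$$

Now expand $G$ by Laplace's rule along the $n$ pairs of rows $(x_{ai},y_{ai})$. For $e<f$,

$$\frac{x^fy^e-x^ey^f}{x-y}=\sum_{j=e}^{f-1}x^jy^{e+f-1-j}.$$

Since $|u_a-v_a|\le1$, this contains $x^{u_a}y^{v_a}$ exactly when $e+f=\sigma_a$. Thus $[\Phi]$ is a signed count of the partitions of $\mathcal A$ into pairs labelled $(a,i)$, where pair $(a,i)$ has sum $\sigma_a$. Exchanging two labels is an even permutation of the columns and preserves the sign.

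*Complex data.* Take $\mathcal A=\{0,\dots,2n-1\}$ and $\sigma_a=2n-1$ for all $a$. There is one partition, with $n!$ labellings, so $\gamma=\pm n!/(p!)^r\ne0$. The largest exponent is $n-1<m$.

*Real data.* Take the distinct sums $\sigma_a=2n-1+r-a$. For $0\le e<n$ put $a(e)=1+\lfloor e/p\rfloor$ and $f(e)=\sigma_{a(e)}-e$. The sequence $f(e)$ decreases strictly to $f(n-1)=n$. Let $\mathcal A$ consist of all the numbers $e$ and $f(e)$.

Two numbers below $n$ have too small a sum, so every pair joins some $e$ with some $f(e')$. Suppose that $f(e')$ is paired with $e'$ for all $e'<e$. Then all labels with sums above $\sigma_{a(e)}$ have been used. The partner of $f(e)$ is therefore at most $e$, and so it equals $e$.

By induction the partition is unique. It has $(p!)^r$ labellings, so $\gamma=\pm1$. The largest exponent is $u_1=n-1+\lfloor r/2\rfloor<m$. □

## Appendix B. The matrix used in Theorem 5

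In this appendix we construct $\mathbf A$. We use the following special case of Vershynin (2018, Theorem 4.6.1). There is an absolute constant $C$ such that, if $\mathbf W$ is an $n\times n'$ matrix of independent uniform signs and $t\ge0$, then with probability at least $1-2\exp(-t^2)$,

$$\big|\,\|\mathbf W\mathbf x\|-\sqrt n\,\big|\le C(\sqrt{n'}+t)\qquad\text{for all unit vectors }\mathbf x .\tag{B.1}$$

Fix $\mu_0>4$ with $1-3C/\sqrt{\mu_0}\ge1/\sqrt2$. Choose $0<\eta\le\varepsilon/2$ so small that $\xi=\eta\ln(\mathrm e/\eta)\le1$ satisfies $8(6C+9C^2)\sqrt\xi<\varepsilon$.

If $\mu\le\mu_0$, take $d=1$ and $\mathbf A=\rho'(\mathbf 1\mathbf 1^{\mathrm H}-\mathbf I)$, with $\rho<\rho'<\min(1,2\rho)$. Properties 1 and 2 are immediate. A principal submatrix of order $s\le\eta M$ has largest eigenvalue $\rho'(s-1)<2\rho\eta(M-1)$, which gives property 3.

If $\mu>\mu_0$, take $d=\lfloor\mu/\mu_0\rfloor$ and a random $M\times d$ sign matrix $\mathbf W$. Apply (B.1) with $t=2$. Except with probability $2\mathrm e^{-4}$, all the singular values of $\mathbf W$ are at least $\sqrt M-3C\sqrt d\ge\sqrt{M/2}$.

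Let $s=\lfloor\eta M\rfloor$. If $s=0$, property 3 is vacuous. Otherwise, apply (B.1) to the transpose of each set of $s$ rows, with $t^2=3s\ln(\mathrm eM/s)$. There are at most $(\mathrm eM/s)^s$ such sets. Except with probability $2\mathrm e^{-2}$, all these submatrices have spectral norm at most $\sqrt d+3C\sqrt{M\xi}$.

Fix a $\mathbf W$ outside both exceptional events, and put

$$\mathbf A=4\rho(\mathbf W\mathbf W^{\mathrm H}-d\,\mathbf I).$$

Its diagonal is zero and $4\rho d\le4/\mu_0<1$, which gives property 1. It has $d$ eigenvalues that are at least $4\rho(M/2-d)\ge\rho M$, which gives property 2. Finally, the eigenvalues of a principal submatrix of order at most $s$ do not exceed

$$4\rho\big(6C\sqrt{dM\xi}+9C^2M\xi\big)\le4\rho M(6C+9C^2)\sqrt\xi<\varepsilon(M-1)\rho ,$$

which gives property 3. □
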